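# A short proof of the generic convergence of infinite products with a convex Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bounded, convex and lower semicontinuous function on a bounded, closed and convex subset of a Banach space. Suppose that every minimizing sequence converges to a minimum point $x_*$, at which $f$ is continuous. Reich and Zaslavski proved that the infinite product of a generic sequence of uniformly continuous self-mappings which do not increase $f$ converges uniformly to $x_*$. We obtain this theorem and its four companions, on stability, random products and powers, from one short argument.

*2020 Mathematics Subject Classification.* 49M99, 54E52, 90C25.

*Key words and phrases.* Convex function, generic property, infinite product, Lyapunov function.

## 1. Introduction

A minimization method for a convex function $f$ can be modeled by a sequence of mappings, none of which increases $f$. The generic convergence of such methods was studied for uniformly continuous $f$ in [2], [4], [5], and for continuous $f$ in [6]. Reich and Zaslavski [7] then treated lower semicontinuous functions satisfying conditions (i) and (ii) below. This note gives a shorter, self-contained proof of all five theorems of [7] under their original hypotheses. For early generic results in fixed point theory see [1], [9], and for a systematic account of the subject see [8].

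Let $K$ be a nonempty, bounded, closed and convex subset of a Banach space $(X,\|\cdot\|)$, and let $f:K\to\mathbb R$ be bounded, convex and lower semicontinuous. Suppose that $f$ attains its minimum at $x_*\in K$ and that

(i) $f$ is continuous at $x_*$;

(ii) every sequence $\{x_i\}\subset K$ with $f(x_i)\to f(x_*)$ converges to $x_*$.

Write $\mathfrak A$ for the set of uniformly continuous mappings $A:K\to K$ with $f(Ax)\le f(x)$ for all $x\in K$, endowed with the metric
$$\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|.$$
Let $\mathfrak M$ be the set of sequences $\mathbf A=\{A_t\}_{t=1}^\infty$ in $\mathfrak A$. Its *weak* topology is the product topology, and its *strong* topology is that of the metric
$$\rho_s(\mathbf A,\mathbf B)=\sup_{t\ge1}\rho(A_t,B_t).$$
The subset $\mathfrak M_u$ consists of the uniformly equicontinuous sequences: for each $\epsilon>0$ there is $\delta>0$ such that $\|A_tx-A_ty\|\le\epsilon$ for all $t$ and all $x,y\in K$ with $\|x-y\|\le\delta$.

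We call $\mathbf A\in\mathfrak M$ *convergent* if $A_n\cdots A_1x\to x_*$ uniformly in $x\in K$. We call it *strictly convergent* if $A_{r(n)}\cdots A_{r(1)}x\to x_*$ uniformly in $x\in K$ and in $r:\mathbb N\to\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. A mapping $A\in\mathfrak A$ is *convergent* if $A^nx\to x_*$ uniformly in $x\in K$.

These assumptions are in force in the following five theorems of Reich and Zaslavski. We state the last three for the set of all convergent, or strictly convergent, elements, whereas [7] states them for some subset of it.

**Theorem 1.1.** *If $\mathbf A\in\mathfrak M$ is convergent and $\epsilon>0$, then there are $n\in\mathbb N$ and a weak neighborhood $\mathcal U$ of $\mathbf A$ in $\mathfrak M$ such that*
$$\|B_T\cdots B_1x-x_*\|\le\epsilon$$
*whenever $\mathbf B\in\mathcal U$, $T\ge n$ and $x\in K$.*

**Theorem 1.2.** *If $\mathbf A\in\mathfrak M_u$ is strictly convergent and $\epsilon>0$, then there are $n\in\mathbb N$ and a strong neighborhood $\mathcal U$ of $\mathbf A$ in $\mathfrak M_u$ such that*
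$$\|B_{r(T)}\cdots B_{r(1)}x-x_*\|\le\epsilon$$
*whenever $\mathbf B\in\mathcal U$, $T\ge n$, $r:\mathbb N\to\mathbb N$ and $x\in K$.*

**Theorem 1.3.** *The set of convergent sequences is a countable intersection of weakly open, strongly dense subsets of $\mathfrak M$.*

**Theorem 1.4.** *The set of strictly convergent sequences in $\mathfrak M_u$ is a countable intersection of open dense subsets of $(\mathfrak M_u,\rho_s)$.*

**Theorem 1.5.** *The set of convergent mappings is a countable intersection of open dense subsets of $(\mathfrak A,\rho)$.*

The only earlier proof known to us is the one in [7]. It rests on three lemmas proved by induction, handles ordered and random products separately, and assembles the generic sets from neighborhoods supplied by Theorems 1.1 and 1.2. We work instead with one quantity, the largest possible error $d_n$ after $n$ steps. It depends continuously on the sequence of mappings, and convergence is equivalent to $\inf_n d_n=0$. The required open sets can therefore be written down directly, and one argument serves for both kinds of products. It also shows that Theorems 1.2, 1.4 and 1.5 hold without condition (i).

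Two ideas are retained from [7]: trapping orbits in a sublevel set of $f$, and contracting the mappings towards $x_*$. Our Lemma 2.1 does the work of [7, Lemmas 2.1 and 2.2] by the standard device of exchanging factors one at a time. The description of the zero set of an infimum of nonnegative continuous functions as a $G_\delta$ set is also standard.

Section 2 establishes two properties of $d_n$. From them we deduce the stability theorems in Section 3 and, independently, the generic theorems in Section 4.

## 2. Auxiliary results

After translating $K$ and subtracting a constant from $f$, we may assume that $x_*=0$ and $f(0)=0$, so that $f\ge0$. Condition (ii) then says that for each $\epsilon>0$ there is $\eta>0$ such that
$$z\in K,\quad f(z)\le\eta\quad\Longrightarrow\quad\|z\|\le\epsilon. \tag{2.1}$$

From now on, the space $\mathcal S$ and the set $R$ are as in either of two cases:

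- *Ordered case:* $\mathcal S=\mathfrak M$ with the weak topology, and $R$ contains only the identity mapping of $\mathbb N$.
- *Random case:* $\mathcal S=\mathfrak M_u$ with the strong topology, and $R$ contains all mappings $r:\mathbb N\to\mathbb N$.

For $\mathbf A\in\mathcal S$ put
$$d_n(\mathbf A)=\sup\{\|A_{r(n)}\cdots A_{r(1)}x\|:\ r\in R,\ x\in K\}.$$
Thus $d_n(\mathbf A)\to0$ means that $\mathbf A$ is convergent in the ordered case, and strictly convergent in the random case. An empty product of mappings is the identity.

**Lemma 2.1.** *Each function $d_n$ is continuous on $\mathcal S$.*

**Proof.** Fix $\mathbf A\in\mathcal S$ and $\epsilon>0$. The mappings
$$P_{r,j}=A_{r(n)}\cdots A_{r(j+1)},\qquad r\in R,\quad 0\le j\le n,$$
are uniformly equicontinuous, being products of at most $n$ members of a uniformly equicontinuous family. This family is $\{A_1,\dots,A_n\}$ in the ordered case and $\{A_t:t\ge1\}$ in the random case. Choose $\delta>0$ so that every $P_{r,j}$ sends points at distance at most $\delta$ to points at distance at most $\epsilon/n$.

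In either case, the sequences $\mathbf B\in\mathcal S$ with $\rho(A_{r(j)},B_{r(j)})\le\delta$ for all $r\in R$ and $1\le j\le n$ form a neighborhood of $\mathbf A$. Take such a $\mathbf B$, let $r\in R$ and $x\in K$, and put $y_j=B_{r(j)}\cdots B_{r(1)}x$, with $y_0=x$. Then
$$
\begin{aligned}
B_{r(n)}\cdots B_{r(1)}x-A_{r(n)}\cdots A_{r(1)}x
&=\sum_{j=1}^n\big(P_{r,j}\,y_j-P_{r,j-1}\,y_{j-1}\big)\\
&=\sum_{j=1}^n\big(P_{r,j}B_{r(j)}y_{j-1}-P_{r,j}A_{r(j)}y_{j-1}\big).
\end{aligned}
$$
Each summand has norm at most $\epsilon/n$. Hence $|d_n(\mathbf B)-d_n(\mathbf A)|\le\epsilon$. $\square$

**Lemma 2.2.** *For each $\epsilon>0$ there is $\delta>0$ such that, for all $\mathbf A\in\mathcal S$ and all $T\ge n\ge1$,*
$$d_n(\mathbf A)<\delta\quad\Longrightarrow\quad d_T(\mathbf A)\le\epsilon.$$

**Proof.** Take $\eta$ as in (2.1). By (i), there is $\delta>0$ such that $f(y)\le\eta$ for all $y\in K$ with $\|y\|<\delta$. If $d_n(\mathbf A)<\delta$, then for all $r\in R$ and $x\in K$,
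$$f(A_{r(T)}\cdots A_{r(1)}x)\le f(A_{r(n)}\cdots A_{r(1)}x)\le\eta.$$
Now (2.1) gives $d_T(\mathbf A)\le\epsilon$. $\square$

## 3. Proofs of Theorems 1.1 and 1.2

Suppose that $d_n(\mathbf A)\to0$, and let $\epsilon>0$. Take $\delta$ from Lemma 2.2 and choose $n$ with $d_n(\mathbf A)<\delta$. By Lemma 2.1,
$$\mathcal U=\{\mathbf B\in\mathcal S:\ d_n(\mathbf B)<\delta\}$$
is an open neighborhood of $\mathbf A$. By Lemma 2.2, $d_T(\mathbf B)\le\epsilon$ for all $\mathbf B\in\mathcal U$ and $T\ge n$. This is Theorem 1.1 in the ordered case and Theorem 1.2 in the random case. $\square$

## 4. Proofs of Theorems 1.3–1.5

Let $\mathcal C=\{\mathbf A\in\mathcal S: d_n(\mathbf A)\to0\}$. By Lemma 2.2, $\mathbf A\in\mathcal C$ if and only if $\inf_n d_n(\mathbf A)=0$. In other words,
$$\mathcal C=\bigcap_{k=1}^\infty\mathcal G_k,\qquad\text{where}\quad \mathcal G_k=\bigcup_{n=1}^\infty\{\mathbf A\in\mathcal S:\ d_n(\mathbf A)<1/k\}. \tag{4.1}$$
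Each $\mathcal G_k$ is open in $\mathcal S$ by Lemma 2.1.

To prove density, let $\mathbf A\in\mathcal S$ and $0<\theta<1$. Since $K$ is convex and contains $0$, each $\theta A_t$ maps $K$ into itself. Since $f$ is convex and $f(0)=0$,
$$f(\theta A_tx)\le\theta f(A_tx)\le\theta f(x)\le f(x),\qquad x\in K. \tag{4.2}$$
Multiplication by $\theta$ preserves uniform continuity and uniform equicontinuity, so $\theta\mathbf A=\{\theta A_t\}_{t=1}^\infty$ belongs to $\mathcal S$. By (4.2), we have $f\le\theta^n\sup_K f$ on the range of any product of $n$ terms of $\theta\mathbf A$. Therefore $\theta\mathbf A\in\mathcal C$ by (2.1). Moreover,
$$\rho_s(\theta\mathbf A,\mathbf A)\le(1-\theta)\sup_{x\in K}\|x\|\to0\quad\text{as }\theta\to1.$$
Hence $\mathcal C$, and with it each $\mathcal G_k$, is strongly dense in $\mathcal S$. This proves Theorem 1.3 in the ordered case and Theorem 1.4 in the random case.

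For Theorem 1.5, take the random case and identify $\mathfrak A$ isometrically with the constant sequences in $\mathfrak M_u$. By (4.1), the set $\mathcal C\cap\mathfrak A$ of convergent mappings is the intersection of the relatively open sets $\mathcal G_k\cap\mathfrak A$. These are dense in $\mathfrak A$, because they contain $\theta A$ for all $A\in\mathfrak A$ and $0<\theta<1$. $\square$

**Remark 4.1.** Condition (i) was used only in Lemma 2.2. In the random case $d_{n+1}\le d_n$, because a product of $n+1$ factors applied to $x$ is a product of $n$ factors applied to $A_{r(1)}x\in K$. (For random products in the absence of a Lyapunov function, compare [3].) In this case Lemma 2.2 holds with $\delta=\epsilon$ and needs no assumption on $f$. Thus Theorems 1.2, 1.4 and 1.5 remain true without (i).
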